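# Near-Optimal Control of Strict-Feedback Systems With One Scalar Nonlinear Fault Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimized backstepping seeks the optimal controller of a strict-feedback system by solving one scalar problem per stage with small neural networks. This article studies how close any efficient method can come. The plant is a known linear strict-feedback system of order $n$ with bounded coefficients and a fault $b^Tx+\varphi(c^Tx+du)$. The function $\varphi$ is fixed, Lipschitz, computable in polynomial time and zero at the origin. The cost is $\int_0^T(y^2+u^2)\,dt$, and all data, including the horizon and the initial state, are written in binary. For every nonlinear such $\varphi$ and every rational $d$, approximating the optimal cost within the factor $2^{n/5}$ is PSPACE-hard. Unless PSPACE $\subseteq$ P/poly, digital event-triggered controllers of polynomial size cannot guarantee this factor, however they are trained. Conversely, when $|d|\operatorname{Lip}\varphi\le1/2$, cancelling the fault achieves the factor $n^{O(n)}$. For $d=0$ there is a dichotomy: approximation within a factor of two takes polynomial time if $\varphi$ is linear, and is PSPACE-complete otherwise.

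**Keywords** Optimized backstepping · strict-feedback systems · non-affine faults · event-triggered control · computational complexity

## 1 Introduction

Backstepping stabilizes a strict-feedback system one stage at a time [2]. It is natural to hope that the same structure makes the Hamilton–Jacobi–Bellman equation (HJBE) tractable. Recursive designs can match the linear-quadratic optimum near an equilibrium while being globally optimal for some other cost [3,4]. The choice of cost is also known to affect the computation needed for stabilization [5]. Optimized backstepping, introduced by Wen et al. [6], attaches a scalar HJBE and an actor–critic pair to each stage, with the aim of optimizing the whole system.

Wang, Wang and Wang [1] extended this approach to event-triggered control under non-affine faults. The first challenge they list is optimal tracking at acceptable complexity. Their theorem concerns bounded errors and the exclusion of Zeno behavior, and does not compare the achieved cost with the optimum.

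Existing complexity results do not settle whether such a comparison is possible.

- The lower bounds for dynamic programming in [7] concern unstructured data.
- Saturated linear systems [8] and continuous-time Hopfield networks [9] can compute, but they use many nonlinear elements.
- Blondel and Tsitsiklis [10] proved that stability is NP-hard for discrete-time systems in which one scalar nonlinearity multiplies a matrix. This is the closest earlier result in spirit.
- Kawamura [11] constructed a special Lipschitz equation whose solution is PSPACE-hard to evaluate.
- Allender et al. [12] gave complexity-theoretic evidence against small near-optimal policies for factored Markov decision processes.

To our knowledge, none of this work covers single-input strict-feedback plants, which are easy to stabilize. Three questions therefore arise: 1) Does the triangular structure make the optimal cost easy to approximate, at least for simple faults? 2) If not, can a small controller still be nearly optimal after enough training? 3) What is the best guarantee available at polynomial cost?

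This article answers them for linear strict-feedback plants with a fault $b^Tx+\varphi(c^Tx+du)$ and the finite-horizon cost $\int(y^2+u^2)$. The data are in binary, and $\varphi$ is Lipschitz, efficiently computable and zero at the origin. There are three contributions.

1. For **every** nonlinear $\varphi$ of this kind, approximating the optimal cost within $2^{n/5}$ is PSPACE-hard (Theorem 1(a)). One saturation, dead zone or sine suffices.
2. On an explicit family of plants, no digital controller of polynomial size achieves this factor unless PSPACE $\subseteq$ P/poly (Theorem 1(b)). This covers digital implementations of identifier–critic–actor schemes, even with full knowledge of the plant.
3. If $|d|\operatorname{Lip}\varphi\le1/2$, fault cancellation with a Riccati feedback achieves the factor $2^{O(n\log n)}$. The exponent in the first contribution is then sharp up to a logarithmic factor. For $d=0$, the optimal cost can be approximated in polynomial space, and in polynomial time when $\varphi$ is linear (Theorem 2).

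The proof makes one nonlinear element act as all the gates of a computer in turn. Time-multiplexing a single node is an idea from delay-based computing [13,14]. Here the plant has no delays, its coefficients are not modulated, and it must resist the control input for exponentially long. We also use dither linearization [15], the differentiation argument of [16], Sidon sets [17], Szász's approximation operator [18] and Savitch's recursion [19].

## 2 Preliminaries

### 2.1 Problem Formulation

We study the following subclass of the systems in [1]:

$$
\begin{aligned}
\dot x_i&=x_{i+1}+a_i^T\bar x_i,\qquad i=1,\dots,n-1,\\
\dot x_n&=u+a_n^Tx+\sigma(t-T_0)\lambda(x,u),\qquad y=x_1,\\
\lambda(x,u)&=b^Tx+\varphi(c^Tx+du).
\end{aligned}\tag{1}
$$

Here $n\ge2$ and $\bar x_i=(x_1,\dots,x_i)^T$. The fault profile is $\sigma(t)=0$ for $t<0$ and $\sigma(t)=1-e^{-\alpha t}$ for $t\ge0$. For $x(0)=x^0$, put

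$$
J(u)=\int_0^T(y^2+u^2)\,dt,\qquad J^*=\inf_{u\in L^2(0,T)}J(u).\tag{2}
$$

**Assumption 1.** The rational number $d$ and the function $\varphi:\mathbb R\to\mathbb R$ are fixed. The function has Lipschitz constant $L$ and satisfies $\varphi(0)=0$. For rational $z$, the value $\varphi(z)$ can be computed within $2^{-j}$ in time polynomial in $j$ and the length of $z$.

**Definition 1.** An *instance* consists of rational vectors $a_i,b,c$ of $\ell^1$-norm at most $2$, a rational vector $x^0$, a rational $\alpha\ge1$, and integers $T>T_0\ge0$. All are written in binary.

**Definition 2.** A *digital event-triggered controller of size $S_c$* is a Boolean circuit with at most $S_c$ gates and memory bits, evaluated at the times $j/S_c$. It reads its memory and a measurement of $x$. Each measured coordinate is a multiple of $2^{-S_c}$, within $2^{-S_c}$ of the true coordinate clipped to $[-2^{S_c},2^{S_c}]$. The circuit updates its memory and may transmit a new fixed-point input value, which is held until the next transmission. The controller is *$\varrho$-optimal from $x^0$* if $J\le\varrho J^*$ for all such measurements.

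*Remark 1.* The integrand in (2) consists of the tracking term of the first index in [1], with zero reference, and the effort term of the last. The other terms in [1] depend on the designer's virtual controls. The memory in Definition 2 can hold time, filter states and adaptive weights. P/poly is the class of languages with circuits of polynomial size, and it is widely believed not to contain PSPACE.

**Objective.** Determine for which factors $\varrho$ one can efficiently approximate $J^*$ or implement a $\varrho$-optimal controller.

Vectors carry the maximum norm $|\cdot|$, and $\|\cdot\|$ is the $L^2$-norm of a signal. The letter $C$ denotes constants depending only on $\varphi$ and $d$.

### 2.2 A Gate and a Dither Estimate

Until Section 3.3, $\varphi$ is not linear. Fix a rational $h\in(0,1]$ such that

$$\bar\varphi(z)=\frac1h\int_0^h\varphi(z+\tau)\,d\tau$$

is not affine. This is possible because $\bar\varphi\to\varphi$ as $h\to0$. Both $\bar\varphi$ and $\bar\varphi'$ are Lipschitz.

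**Lemma 1.** There are rationals $\beta_l,\rho_l,\theta_l$ $(l=1,\dots,9)$ and $\epsilon\in(0,1/8)$ with

$$\sum_l\beta_l=\sum_l\beta_l\theta_l=\sum_l\beta_l\rho_l=0,\qquad 16(2L+1)\,\epsilon\,|\rho|\,\|\beta\|_1\le1,\tag{3}$$

such that $\Gamma(p)=\sum_l\beta_l\bar\varphi(\rho_lp+\theta_l)$ has the following property. If $B',B''\in\{0,1\}$ and $|p-B'-B''|\le\epsilon$, then

$$|\Gamma(p)-\operatorname{NAND}(B',B'')|\le\epsilon/8,\qquad|\Gamma'(p)|\le1/8.\tag{4}$$

*Proof.* We claim that the vectors

$$\Big(1,\ \theta,\ \rho,\ \big(\bar\varphi(j\rho+\theta),\ \rho\bar\varphi'(j\rho+\theta)\big)_{j=1,2,3}\Big),\qquad\rho,\theta\in\mathbb R,$$

span $\mathbb R^9$. A linear relation says that $\Lambda[\bar\varphi(\rho\,\cdot+\theta)]$ is affine in $(\rho,\theta)$, where $\Lambda$ combines values and first derivatives at $1,2,3$.

Mollify in $\theta$. This replaces $\bar\varphi$ by a smooth, Lipschitz, non-affine function $\tilde\varphi$, which cannot be a polynomial. Differentiating $i\ge2$ times at $\rho=0$ gives $\tilde\varphi^{(i)}(\theta)\Lambda[p^i]=0$. Hence $\Lambda$ annihilates all polynomials divisible by $p^2$. Hermite interpolation gives $\Lambda=0$, so the relation is trivial.

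By continuity, nine rational pairs $(\rho_l,\theta_l)$ give a basis. After shifting $p$ by one, we obtain real $\beta_l$ that satisfy the equalities in (3) and for which $\Gamma$ has values $1,1,0$ and zero derivative at $0,1,2$. Choose $\epsilon$ so that all the inequalities hold strictly. Then perturb $\beta$ to a rational solution of the three equalities. ∎

By (3), adding an affine function to $\bar\varphi$ does not change $\Gamma$. For a Lipschitz function $f$ on an interval $I$, write $|f|_I=\sup_I|f|+\sup_I|f'|$.

**Lemma 2.** Split a unit interval $I$ into $\Omega$ equal parts. Suppose that on every part except the first, $r_0$ is affine and maps that part onto $[\theta_I,\theta_I+h_I]$, where $h_I\ge h$. Let $r_0,r,v,f$ be Lipschitz, with

$$\sup_I|r-r_0|\le1/\Omega,\qquad\int_I|r'-r_0'|\le1.\tag{5}$$

For a bounded Borel function $F$, put $F_I(z)=h_I^{-1}\int_0^{h_I}F(\theta_I+\tau+z)\,d\tau$. Then

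$$\Big|\int_If\,\big[F(r+v)-F_I(v)\big]\Big|\le C\sup|F|\;|f|_I\;\frac{1+\sup_I|v'|}{\Omega}.$$

*Proof.* Put $z=r+v$. On a part $I'=[s_0,s_1]$ other than the first, $r_0'=\pm\Omega h_I$ and

$$r_0'\int_{I'}F(z)=\int_{z(s_0)}^{z(s_1)}F-\int_{I'}F(z)(r'-r_0'+v').$$

For every $s\in I'$, the first term on the right differs from $\pm h_IF_I(v(s))$ by at most $2\sup|F|(1+\sup|v'|)/\Omega$. Therefore

$$\Big|\int_{I'}[F(z)-F_I(v)]\Big|\le\frac{\sup|F|}{\Omega h}\Big(\frac{3(1+\sup|v'|)}{\Omega}+\int_{I'}|r'-r_0'|\Big).$$

Freezing $f$ on $I'$ costs at most $2\sup|F|\,|f|_I\Omega^{-2}$. The first part contributes at most $2\sup|F|\,|f|_I/\Omega$. Summing over the parts proves the lemma. ∎

## 3 Main Results

### 3.1 Construction of the Plant

Fix a PSPACE-complete language and a polynomial-space machine that decides it. For each large $m$ we construct one plant, and for each word of length $m$ one initial state.

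After the fault, the plant runs the machine. If the machine accepts, the forcing of the last stage becomes nearly periodic. If it rejects, the period doubles and excites a resonance that is visible in $y$.

The letter $K$ denotes quantities bounded by $2^{\operatorname{poly}(m)}$ and independent of an integer $q$, which is chosen last.

**Step 1: A Boolean network.** Let halting configurations be fixed points of the machine, and store each bit together with its complement. One transition is then computed by a monotone circuit of polynomial size. AND, OR and the identity each have a NAND realization of depth two. Hence the circuit can be built from layers of NAND gates, each reading only the previous layer.

Close the layers into a ring. Initialize one layer with a configuration, and the others with the values that the circuit takes on it. Let $g_0$ be the gate that signals the rejecting state. Add two gates $g_1,g_2$ with initial value $1$, each reading $g_0$ and the other.

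We obtain a network of $G=\operatorname{poly}(m)\ge m$ gates,

$$B_g(\nu)=\operatorname{NAND}\big(B_{g'}(\nu-1),B_{g''}(\nu-1)\big),\qquad g',g''\ne g,$$

with starting vector $B=B(-1)$. There is $\nu_0\le K$ such that, for $\nu\ge\nu_0$:

- from an *accepting* start, $B(\nu)$ is constant;
- from a *rejecting* start, the sum of the two inputs of $g_1$ alternates between $1$ and $2$.

Let $B^+$ be the accepting start obtained from an accepting halting configuration.

**Step 2: Time slots and a kernel.** Represent each gate $g$ by nine *units* $(g,l)$. Add $C_2G$ copies of one unit $(g_1,l_*)$. The index $l_*$ is chosen in Step 3, and the constant $C_2$ in Lemma 3. Number the units $1,\dots,M$ and set

$$P=64M^3,\qquad W=P^6,\qquad\Omega=P^{15},\qquad H=\pi P^{17}.$$

We use a rescaled time $s$. A *cell* is an interval $[i,i+1)$ with $i\in\mathbb Z$, and *period* $\nu$ is $[\nu P,(\nu+1)P)$. The *slot* of unit $j$ in period $\nu$ is the cell starting at $\nu P+t_j$, where

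$$t_j=3P/8+4(2Mj^2+j).$$

All slots lie in the middle quarter of their period. The other cells are *idle*. Let $\chi$ be the indicator of the slots.

The differences $t_i-t_j$, $i\ne j$, are distinct nonzero multiples of $4$. Indeed, $(t_i-t_j)/4$ modulo $2M$ determines $i-j$, and then $i+j$ is determined.

For units $i=(g,l)$ and $j=(\tilde g,\tilde l)$, let $A_{ij}$ be $\rho_l\beta_{\tilde l}$ times the number of inputs of $g$ equal to $\tilde g$. Each copy has the row of $(g_1,l_*)$ and a zero column. Thus $A_{ii}=0$. Define

$$\kappa(s)=\sum_{i\ne j}A_{ij}\min\big\{1,\ (2-|s-P-t_i+t_j|)_+\big\}.$$

This function is supported in $[3P/4,5P/4]$, and $|\kappa|,|\kappa'|\le C$. For a signal $w$, put

$$o_g(\nu)=\sum_l\beta_l\int_{\text{slot of }(g,l)\text{ in period }\nu}w,\qquad p_g(\nu)=o_{g'}(\nu-1)+o_{g''}(\nu-1).$$

The spacing of the slots gives the exact identity

$$\kappa*(\chi w)=\rho_l\,p_g(\nu)\quad\text{on the slot of }(g,l)\text{ in period }\nu.\tag{6}$$

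It also holds for the copies.

Next, choose $\kappa_j$ within $1/H$ of $\kappa(j/H)$, with $\kappa_j/H$ rational, $\kappa_0=0$, and $\kappa_j=0$ for $j\ge5P^{18}$. Define the causal kernel

$$k(s)=\sum_j\kappa_je^{-Hs}\frac{(Hs)^j}{j!},\qquad s\ge0.$$

Write $\|f\|_*=\sum_{i\ge0}\sup_{[i,i+1]}|f|$. Then

$$k(0)=0,\qquad\|k\|_*+\|k'\|_*\le CP,\qquad\|k-\kappa\|_*\le CP^{-7}.\tag{7}$$

To see this, let $\mathcal N$ be a Poisson variable of mean $Hs$. We have $k=\mathbb E\kappa_{\mathcal N}$ and $k'=H\,\mathbb E(\kappa_{\mathcal N+1}-\kappa_{\mathcal N})$. For $s\le4P$, this gives $|k|+|k'|\le C$ and $|k-\kappa|\le C\sqrt{P/H}$. For $s\ge4P$, Chernoff's bound gives $|k|+|k'|\le C\Pr(\mathcal N\le2PH)\le Ce^{-Hs/8}$.

**Step 3: A dither that silences idle cells.** Compute rationals $\psi_1,\psi_0$ such that, with $\psi(z)=\varphi(z)-\psi_1z$,

$$\Big|\psi_1-\frac{\varphi(W)}W\Big|\le\frac1W,\qquad\Big|\psi_0-\frac1W\int_0^W\psi\Big|\le\frac1W.$$

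Define $\bar\psi$ from $\psi$ as $\bar\varphi$ was defined from $\varphi$. By (3) and (4),

$$\sum_l\beta_l\big[\bar\psi(\theta_l+\rho_l)-\bar\psi(\theta_l+2\rho_l)\big]=\Gamma(1)-\Gamma(2)\ge3/4.$$

So we can compute an index $l_*$ whose bracket has modulus at least $1/(2\|\beta\|_1)$.

Let $r_0$ be continuous, $P$-periodic and piecewise affine, and of the form in Lemma 2 on each cell. Its range is $[\theta_l,\theta_l+h]$ on slots of type $l$ and $[0,W]$ on idle cells. The first part of each cell connects consecutive ranges.

On an idle cell $I$, the function $\psi_I$ has derivative $(\psi')_I(z)=[\varphi(W+z)-\varphi(z)]/W-\psi_1$. Hence

$$|(\psi')_I(z)|\le C(1+|z|)/W,\qquad|\psi_I(z)-\psi_0|\le C(1+z^2)/W.\tag{8}$$

The periodic function $r_0-\psi_0\,k*(1-\chi)$ has a derivative of polynomially bounded variation over a period. Its $j$th Fourier coefficient is therefore at most $\operatorname{poly}(m)/j^2$. Choose $N=\operatorname{poly}(m)\ge5P^{18}$ so that its Fourier sum $R_*$ of order $N$ has uniform error at most $1/(2\Omega)$, and derivative error at most $1/2$ in $L^2(0,P)$.

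**Step 4: The strict-feedback realization.** Put

$$\mu=\frac1{4N},\qquad\omega=\mu P^{-18},\qquad s=\frac{\mu(t-T_0)}H,$$

so that $\omega(t-T_0)=\pi s/P$. An *oscillator* of frequency $\omega'$ is a pair of stages $\dot x_i=x_{i+1}$, $\dot x_{i+1}=x_{i+2}-\omega'^2x_i$. In order of increasing index, the plant consists of:

- an *attenuator*: $2q$ stages $\dot x_i=x_{i+1}-2x_i$;
- a *resonator*: two oscillators of frequency $\omega$;
- a *clock*: one stage $\dot x_i=x_{i+1}$ and oscillators of frequencies $2\omega,4\omega,\dots,2N\omega$;
- a *delay line*: $N$ stages $\dot x_i=x_{i+1}-\mu x_i$, where $x_{n+1}$ stands for $\hat w=u+a_+^Tx+\sigma\lambda$.

Thus $n=2q+3N+5$. With $D=d/dt$,

$$\Pi(D)y=\hat w,\qquad\Pi(D)=(D+2)^{2q}(D^2+\omega^2)^2(D+\mu)^N\,D\prod_{j=1}^N(D^2+4j^2\omega^2).\tag{9}$$

Let $x^c$ and $x^d$ be the states of the clock and the delay line. Write $Y=x_{2q+1}$, $X=x_{n-N+1}$ and $\xi_j=\mu^{j+1}x_{n-j}$. Define

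$$
\begin{aligned}
a_+^Tx&=-\sum_{i<N}\binom Ni(-2\mu)^{N-i}x_{n-N+1+i},\\
c^Tx&=\gamma x_{2q+5}+\sum_{j<N}\frac{\kappa_j}H\,\xi_j,\qquad b=-a_+-\psi_1c.
\end{aligned}
$$

Here $\gamma=2^{-q}/K_1$, and $K_1$ and $\alpha$ are fixed in Lemma 4. Since $\|a_+\|_1\le e^{1/2}-1$ and $\|c\|_1\to0$ as $m\to\infty$, the norm bounds of Definition 1 hold.

Before the fault, the binomial formula gives $(D-\mu)^NX=u$. The matrix $A_d$ of the delay line then has the single eigenvalue $\mu$, so

$$|e^{A_dt}|\le e^{\mu t}(1+4|t|)^N,\qquad t\in\mathbb R.\tag{10}$$

After the fault,

$$\hat w=\psi(c^Tx)+e,\qquad e=u+\varphi(c^Tx+du)-\varphi(c^Tx)-(1-\sigma)\lambda.\tag{11}$$

In the time $s$, the impulse response from $\hat w$ to $\xi_j$ is the probability density $He^{-Hs}(Hs)^j/j!$. The delay line therefore contributes $k*\hat w$ to $c^Tx$.

**Step 5: Times and initial states.** Choose an integer $T_0$ with $2^{q/4}\le e^{\mu T_0}\le2^{q/4+1}$, and put $T=T_0+2^q$.

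For a starting vector $B$, let $w_B$ equal $B_g\beta_l/\sum_i\beta_i^2$ on the slot of $(g,l)$ in period $-1$, and zero elsewhere. Let $x_B^d$ be the state of the delay line at $s=0$ produced by the fictitious history $\hat w=w_B+\psi_0(1-\chi)$ on $s<0$.

With $X$ set to zero, the resonator and clock have a periodic motion with $\gamma x_{2q+5}=R_*(s)$. Along it $|Y|\le K2^q$, because $\omega$ is at distance at least $\omega$ from every clock frequency. Let $x_*^c$ be its clock state at $T_0$.

For a word with starting vector $B$, define $x^0$ as follows. The attenuator is at rest, the resonator and clock are on this periodic motion, and $x^d(0)=e^{-A_dT_0}x_B^d$. Round the last three blocks to rationals within $2^{-2q}$.

Finally, take $q=20m^{c_0}$, with the integer $c_0$ large enough that

$$K=2^{o(q)},\qquad T_0^N=2^{o(q)},\qquad n=(2+o(1))q$$

for each of the finitely many quantities $K$ below. The numbers $\psi_0$ and $l_*$ need only Riemann sums of polynomial length. The remaining data are elementary integrals and matrix exponentials over polynomial times. The construction therefore runs in polynomial time.

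### 3.2 Cost Analysis

We first study the scalar loop

$$
v=k*w,\qquad
w=\begin{cases}w_B+e,&s<0,\\ \psi(r+v)-\psi_0(1-\chi)+e,&0\le s\le S.\end{cases}\tag{12}
$$

Call $(r,e)$ *admissible* if $r$ satisfies (5) on the cells in $[0,S]$, $e$ vanishes before $-1$, and $\int_I|e|\le1/\Omega$ on every cell. The last cell is cut at $S$. Put

$$\Delta f(s)=f(s+P)-f(s),\qquad Z_\nu=\int_0^Pw(\nu P+s)\sin(\pi s/P)\,ds.$$

**Lemma 3.** For large $m$ and admissible $(r,e)$, the following statements hold within $[0,S]$.

(a) We have $|v|\le CP$, $\int_I|w|\le CW$ on each cell, and $|o_g(\nu)-B_g(\nu)|\le\epsilon/2$.

(b) If $B$ is rejecting, the numbers $Z_\nu-Z_{\nu+1}$ with even $\nu>\nu_0$ have a common sign and modulus at least $1$.

(c) If $B$ is accepting and $S$ is a multiple of $P$, then

$$\int_{-\infty}^{S-P}|\Delta w|\le K\Big(1+\int_0^{S-P}|\Delta r|+\int_{-1}^S|e|\Big).$$

*Proof.* (a) We first fix the constants. Suppose $|v|\le3|\rho|+1$ on a slot. Outside the first part of that slot, $r$ is bounded by a constant. The first part contributes $O(W/\Omega)$ to $\int|w|$. Hence $\int|w|\le C_1$ over the slot, with $C_1$ depending only on $\varphi$. Enlarge $C_1$ to cover $w_B$, and put $V=(C_1\sup|\kappa|+1)P$.

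Consider the solution for as long as $|v|\le V$. Then $\int_I|w|\le CW$, and (7) gives $|v'|\le CPW$. Apply Lemma 2 to $\psi$, truncated outside $[-3W,3W]$. Its error factor is $CPW^2/\Omega=CP^{-2}$. Together with (8), this gives

$$\Big|\int_Ifw\Big|\le CP^{-2}|f|_I\ \text{ on idle cells},\qquad\int_Iw=\int_I\bar\psi(\theta_l+v)+O(P^{-2})\ \text{ on slots in }s\ge0.\tag{13}$$

The support of $\kappa(s-\cdot)$ meets at most $P$ cells, all of which end before $s$. By (7) and (13),

$$v=\kappa*(\chi w)+O(1/P).\tag{14}$$

Now induct on $\nu$, starting from $o_g(-1)=B_g$. If the claim on $o_g$ holds in period $\nu-1$, then $p_g(\nu)$ is within $\epsilon$ of the sum of the Boolean inputs of $g$. By (6) and (14), $v=\rho_lp_g(\nu)+O(1/P)$ on the slot of $(g,l)$. Hence

$$\int_{\text{slot}}w=\bar\psi\big(\theta_l+\rho_lp_g(\nu)\big)+O(1/P),\qquad o_g(\nu)=\Gamma(p_g(\nu))+O(1/P).\tag{15}$$

By (4), the claim holds in period $\nu$.

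In particular $|v|\le3|\rho|+1$ on slots, so (14) gives $|v|<V$. The same estimate holds at $s=0$, where only the history enters. By continuity, $|v|$ never reaches $V$.

(b) For $\nu>\nu_0$, the value $p_{g_1}(\nu)$ is alternately within $\epsilon$ of $1$ and of $2$. On a slot, the sine exceeds $0.9$ and varies by $O(1/P)$. By (3), (15) and the choice of $l_*$, each copy contributes at least $1/(4\|\beta\|_1)$ in modulus to $Z_\nu-Z_{\nu+1}$. The sign depends only on the parity of $\nu$.

The other slots contribute at most $18GC_1$, and the idle cells contribute $O(1/P)$ by (13). It suffices to take an integer $C_2\ge4\|\beta\|_1(18C_1+2)$.

(c) Put $s_0=(\nu_0+1)P$. If $S-P\le s_0$, the claim follows from (a). Otherwise, on $[s_0,S-P]$ write

$$\Delta w=\mathcal G\,\Delta v+e_1,\qquad\mathcal G=\int_0^1\psi'(r+v+\tau\Delta v)\,d\tau,\qquad|e_1|\le C|\Delta r|+|\Delta e|.$$

Here $\psi'$ is a bounded Borel version of the derivative. Define

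$$\mathcal D=\int_{-\infty}^{S-P}|\Delta w|,\qquad E=\int_{-\infty}^{s_0}|\Delta w|+\int_{s_0}^{S-P}|e_1|,\qquad\mathcal R=P^{-3}\mathcal D+PE.$$

Sums over $I$ below run over the cells of $[s_0,S-P]$. Since $\Delta v=k*\Delta w$, (7) gives $\sum_I|\Delta v|_I\le CP\mathcal D$.

On an idle cell, Lemma 2 with $F=\psi'$ and (8) give

$$\Big|\int_If\,\mathcal G\,\Delta v\Big|\le CP^{-5}|f|_I|\Delta v|_I.$$

Each cell influences at most $P$ cells through $\kappa$. Hence the error $\mathcal E=\Delta v-\kappa*(\chi\Delta w)$ satisfies

$$\sum_I\sup_I|\mathcal E|\le C\big(P^{-7}\mathcal D+P\cdot P^{-5}\cdot P\mathcal D+PE\big)\le C\mathcal R.\tag{16}$$

Write $\Delta p_g(\nu)=p_g(\nu+1)-p_g(\nu)$, and similarly for $o_g$. On the slot $I$ of $(g,l)$ we have $\Delta v=\rho_l\Delta p_g+\mathcal E$. Lemma 2 also gives

$$\int_I\mathcal G=\int_0^1\bar\psi'\big(\theta_l+\rho_l(p_g+\tau\Delta p_g)\big)\,d\tau+O(1/P).$$

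After summation with the weights $\beta_l$, the coefficient of $\Delta p_g$ in $\Delta o_g$ is

$$\int_0^1\Gamma'(p_g+\tau\Delta p_g)\,d\tau+O(1/P).$$

The Boolean state is constant, so the whole segment lies within $\epsilon$ of one integer and (4) applies. Thus $d_\nu=\max_g|\Delta o_g(\nu)|$ obeys

$$d_\nu\le\tfrac12d_{\nu-1}+C\sum_{I\subset\text{period }\nu}\Big(\sup_I|\mathcal E|+\int_I|e_1|\Big),\qquad\nu>\nu_0.$$

Since $d_{\nu_0}\le CE$, summation gives $\sum_{\nu\ge\nu_0}d_\nu\le C\mathcal R$. There are fewer than $P$ slots per period, so $\int\chi|\Delta w|\le CP\mathcal R$.

Convolution with $\kappa$ and (16) now give $\int_{s_0}^{S-P}|\Delta v|\le CP^2\mathcal R$. Therefore

$$\mathcal D\le CP^2\mathcal R=C\mathcal D/P+CP^3E.$$

Absorb the first term on the left, and bound the first integral in $E$ by (a). ∎

The next lemma shows that the plant realizes this loop. Inputs are extended by zero after $T$.

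**Lemma 4.** There are integers $K_1,\alpha,1/\delta\le2^{\operatorname{poly}(m)}$, independent of $q$, with the following property. Suppose that

$$|x^d(T_0)-x_B^d|\le\delta,\qquad|x^c(T_0)-x_*^c|\le2^q,\qquad\int_{T_0}^\infty u^2\le\delta^2.\tag{17}$$

Then for $0\le t-T_0\le2^{q+1}$, the signal $w=\hat w-\psi_0(1-\chi)$ solves (12) with an admissible pair $(r,e)$. Moreover $|X|\le K$ and $|\Delta r|\le K2^{-q}$. If $u=0$ after $T_0$, then $\int|e|\le K$.

*Proof.* The error in $x^d(T_0)$ can be produced by adding to the fictitious history a term $e$ on $[-1,0)$ of size at most $K\delta$. This follows from Hermite interpolation of $\xi_{N-1}$, because $(1+H^{-1}d/ds)^N\xi_{N-1}=\hat w$. Set

$$r=\gamma x_{2q+5}+\psi_0\,k*(1-\chi).$$

Then $c^Tx=r+v$, and (11) becomes (12).

Consider the solution for as long as $\max_j|\xi_j|\le H^2$. During this time $|X|\le K$. The clock matrix $A_c$ satisfies $e^{A_c\pi/\omega}=\mathrm{Id}$, so $|e^{A_ct}|\le K$ for all $t$. Hence the clock stays within $K2^q$ of its periodic motion, and changes by at most $K$ over one period. For large $K_1$, this gives (5) and the bound on $\Delta r$.

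The vector $a_+$ involves only the delay line, and $|c^Tx|\le K$. So (11) gives

$$|e|\le C|u|+Ke^{-\alpha(t-T_0)}.$$

Large $\alpha$ and small $\delta$ make $e$ admissible, and also give the last assertion.

Lemma 3(a) now yields $\int_I|\hat w|\le CW$. The impulse response of each $\xi_j$ is a unimodal density bounded by $H$. Hence $|\xi_j|\le CHW<H^2$. This also holds at $s=0$, so the bound $H^2$ is never reached. ∎

**Lemma 5.** The instances of Section 3.1 have the following properties.

(i) If the word is accepted, then $J(0)\le2^{-q+o(q)}$.

(ii) For every word, some input that changes only at the times $0,1,\dots,N$ has cost at most $2^{-q/2+o(q)}$.

(iii) If the word is rejected, every input with $\int_0^{T_0}u^2\le2^{-0.55q}$ has cost at least $\delta^2=2^{-o(q)}$.

*Proof.* (i) Apart from rounding, $x^d(t)=e^{A_d(t-T_0)}x_B^d$ before the fault. By (10), the supremum and the integral of $|X|$ on $[0,T_0]$ are at most $K$, and the effect of rounding is at most $2^{-q}$. Hence (17) holds.

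The response from $\hat w$ to $X$ is a probability density times $\mu^{-N}$. Lemmas 3(c) and 4 therefore give

$$\sup|X|\le K,\qquad\int_0^T|X(t+\pi/\omega)-X(t)|\,dt\le K.$$

A shift by $\pi/\omega$ reverses the sign of $e^{-i\omega t}$. Consequently

$$\Big|\int_0^te^{-i\omega\tau}X(\tau)\,d\tau\Big|\le K,\qquad t\le T.\tag{18}$$

By partial fractions, the impulse response from $X$ to $Y$ is a function bounded by $K$ plus $t\operatorname{Re}(z_0e^{i\omega t})$, with $|z_0|\le K$. Integrating (18) once more shows that the forced part of $Y$ is at most $KT$. The free part, including rounding, is at most $K2^q$.

Thus $\|Y\|^2\le K2^{3q}$. The attenuator starts at rest and has $L^2$-gain at most $2^{-2q}$. Hence $\|y\|^2\le K2^{-q}$.

(ii) Let $e_N$ be the input vector of the delay line, and put $b_1=\int_0^1e^{A_dt}e_N\,dt$. The vectors $(A_d-\mu)^je_N$, $j<N$, form a basis with determinant $\pm1$. In this basis, the vectors $(e^{A_d}-e^\mu)^jb_1$ form a triangular matrix with diagonal entries at least $1$.

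The controllability matrix for unit holds therefore has determinant of modulus at least $1$ and entries at most $K$. Its inverse is bounded by $K$.

Use $N$ unit holds to steer $x^d(N)$ to $e^{A_d(N-T_0)}x_{B^+}^d$, and then set $u=0$. By (10), both endpoints have size at most $2^{-q/4+o(q)}$. The energy is thus at most $2^{-q/2+o(q)}$. The proof of (i), with $B^+$ in place of $B$, bounds the output.

(iii) By (10), the input before the fault changes $x^d$ by at most $2^{0.25q-0.275q+o(q)}\le\delta/2$. So the first two conditions of (17) hold. If the third fails, we are done. Otherwise Lemmas 4 and 3(b) apply, and we show that $\|y\|\ge1$.

Choose $T_1\in[2^{q-1},2^q]$ covering an even number of periods. On $[T_0,T_0+T_1]$ put

$$\zeta(t)=\sin\big(\omega(t-T_0)\big)\,\Theta\Big(\frac{t-T_0}{T_1}\Big),\qquad\Theta(\tau)=\big(4\tau(1-\tau)\big)^n.$$

On $[0,1]$, the function $\Theta$ has maximum $1$, variation $2$ and integral at least $1/(2n+1)$.

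Freeze $\Theta$ on each pair of periods. This changes $\int\hat w\zeta$ by at most $K$. The periodic term $\psi_0(1-\chi)$ cancels within each pair, and the periods up to $\nu_0+1$ contribute at most $K$. Lemma 3(b) gives

$$\Big|\int\hat w\zeta\,dt\Big|\ge2^{q-o(q)}.\tag{19}$$

Since $\zeta$ vanishes to order $n$ at both ends, (9) gives $\int\hat w\zeta=\int y\,\Pi(-D)\zeta$. For a polynomial $f$,

$$\Pi(-D)(e^{i\omega t}f)=e^{i\omega t}\,\Pi(-i\omega-D)f.$$

By Markov's inequality, $D$ has supremum norm at most $8n^2/T_1$ on polynomials of degree at most $2n$ on our interval. The linear factors of $\Pi(-i\omega-D)$ are bounded as follows:

- two equal $-D$, and together have norm at most $2^{-2q+o(q)}$;
- the $2q$ attenuator factors each have norm at most $2^{9/8}$;
- the remaining factors together have norm at most $K$.

Thus $\|\Pi(-D)\zeta\|\le2^{q/2-2q+9q/4+o(q)}=2^{3q/4+o(q)}$. By (19) and the Cauchy–Schwarz inequality, $\|y\|\ge2^{q/4-o(q)}\ge1$. ∎

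**Theorem 1.** Let Assumption 1 hold, and suppose that $\varphi$ is not linear.

(a) It is PSPACE-hard to compute, from an instance as in Definition 1, a number $\hat J$ with $J^*\le\hat J\le2^{n/5}J^*$.

(b) Consider the plants of Section 3.1, each with its $2^m$ initial states. Suppose that each has a digital event-triggered controller of size $\operatorname{poly}(n)$ that is $2^{n/5}$-optimal from all these states. Then PSPACE $\subseteq$ P/poly. If the controllers can be generated in polynomial time, then P $=$ PSPACE.

*Proof.* We have $2^{n/5}=2^{0.4q+o(q)}$. The finitely many short words can be handled by a table.

(a) For an accepted word, Lemma 5(i) gives $\hat J\le2^{-0.6q+o(q)}$. For a rejected word, Lemma 5(iii) gives $\hat J\ge2^{-0.55q}$. So $\hat J$ decides the language.

(b) For an accepted word, the controller has cost at most $2^{-0.6q+o(q)}$. Its energy on $[0,T_0]$ is therefore below $2^{-0.55q}$.

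For a rejected word, Lemma 5(ii) bounds its cost by $2^{-0.1q+o(q)}<\delta^2$. By Lemma 5(iii), its energy on $[0,T_0]$ must exceed $2^{-0.55q}$.

The time $T_0$ is polynomial in $m$, and on $[0,T_0]$ the plant is linear with bounded coefficients. Given the circuit, we can therefore compute valid measurements, run the $S_cT_0$ evaluations, and find the energy exactly in polynomial time. This decides the language, with the controller as advice that depends only on $m$. If the controller can be generated in polynomial time, no advice is needed. ∎

*Remark 2.* The proof compares only with the inputs of Lemma 5(i) and (ii). Theorem 1 therefore remains true when $J^*$ is replaced by the best cost among inputs with at most $n$ events, all at integer times. The obstacle is computation, and more communication does not remove it.

### 3.3 Upper Bounds

**Theorem 2.** Let Assumption 1 hold, and consider the instances of Definition 1.

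(a) Suppose $|d|L\le1/2$. Let $w^*(t,x)$ be the optimal linear feedback of the fault-free plant. The continuous-time feedback defined by $u+\sigma\lambda(x,u)=w^*(t,x)$ has cost at most $n^{Cn}J^*$. Moreover, $J^*$ can be approximated within $n^{Cn}$ in polynomial time.

(b) If $d=0$, then $J^*$ can be computed with relative error $2^{-j}$ in space polynomial in $j$ and the length of the instance.

(c) If $d=0$ and $\varphi$ is linear, the same can be done in polynomial time.

*Proof.* Assume $|d|L\le1/2$. In this proof $w=u+\sigma\lambda(x,u)$, so $x$ is the response of the fault-free plant to $w$. For fixed $(t,x)$, the map $u\mapsto w$ is a bijection, and

$$|w-u|\le|u|/2+C|x|.\tag{20}$$

We first bound the state by $y$ and $w$. For $i<n$, average $y^{(i)}$ over $[0,1]$ against the density proportional to $t^i(1-t)^i$. Integration by parts and Rodrigues' formula bound this average by $\frac{(2i+1)!}{i!}\|y\|\le(2n)^n\|y\|$. The function $y^{(i)}$ differs from its average by at most $\|y^{(i+1)}\|$.

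Rescale to intervals of length $\tau$, where $1/\tau\ge5n$ is an integer. Summing over these intervals and iterating in $i$ gives

$$\tau^i\|y^{(i)}\|\le\mathcal M:=n(2n)^n\|y\|+\tau^n\|y^{(n)}\|.$$

Write $x_i=p_i(D)y$ and $w=p_{n+1}(D)y$. The polynomials $p_i$ are monic and satisfy $p_{i+1}=Dp_i-\sum_{l\le i}(a_i)_lp_l$. Let $m_i$ be the sum of the moduli of the coefficients of $\tau^{i-1}p_i(z/\tau)$. Then $m_{i+1}\le m_i+2\tau\max_{l\le i}m_l$, so $m_i\le3/2$. Hence

$$\|x_i\|\le\tfrac32\tau^{1-i}\mathcal M,\qquad\tau^n\|w-y^{(n)}\|\le\mathcal M/2.$$

The second inequality gives $\mathcal M\le2n(2n)^n\|y\|+2\tau^n\|w\|$. Consequently, on any interval with integer endpoints,

$$\sum_i\|x_i\|\le4\tau\|w\|+4n(2n/\tau)^n\|y\|.\tag{21}$$

(a) Take $\tau=1/(Cn)$ with $C$ large. By (20) and (21), the costs $\|y\|^2+\|u\|^2$ and $\|y\|^2+\|w\|^2$ are within $n^{O(n)}$ of each other on every trajectory. This proves the first claim. The second follows by applying (c) to the fault-free plant.

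For the remaining parts, $K$ denotes numbers at most exponential in a polynomial of the instance length. For an interval $I$ with integer endpoints, let $Q_I(x,x')$ be the infimal cost of joining $x$ to $x'$. Then

$$2^{-\operatorname{poly}(n)}\big(|x|^2+|x'|^2\big)\le Q_I(x,x')\le2^{\operatorname{poly}(n)}\big(|x|^2+|x'|^2\big).\tag{22}$$

For the lower bound, (20) and (21) control $\|x\|$ and $\|\dot x\|$, and hence $\sup|x|$, on each unit interval. For the upper bound, use Hermite interpolation of $y$ to reach rest in the first half unit of time and to leave it in the last. In particular, $|x^0|^2/K\le J^*\le K$.

(c) Now each $Q_I$ is a quadratic form. The form of two adjacent intervals is obtained by minimizing over the common state, which is a Schur complement. This operation preserves relative errors between positive forms. By (22), rounding to polynomially many digits adds an exponentially small relative error.

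By (21), replacing $\sigma$ by $1$ after $\operatorname{poly}(n,j)$ time constants $1/\alpha$ changes all costs by a relative error below $2^{-j-2}$. On each unit interval, $Q_I$ is obtained from the transition matrix of the linear Hamiltonian system. Taylor series compute this matrix in polynomial time, with steps of length $1/\alpha$ during the transition. The inverse block that is needed is a block of $Q_I$, so it is bounded by (22).

Repeated doubling treats the two long intervals with constant coefficients in $O(\log T)$ operations. Minimizing over the final state gives $J^*$.

(b) Put $\mathbf y=(y,\dots,y^{(n-1)})$. Then $u=y^{(n)}+F(t,\mathbf y)$, where $F$ is $K$-Lipschitz in $\mathbf y$ and $|F|+|\partial_tF|\le K|\mathbf y|$. By the estimates above, trajectories of cost at most $J^*+1$ satisfy $\sup|\mathbf y|+\|y^{(n)}\|\le K_0$ for some $K_0\le K$.

Take a mesh of step $\tau$. Define the *frozen cost* by replacing $y$ and $F$ in the integrand by their values at the last mesh point. Consider a trajectory whose mesh values are at most $2K_0$ and whose frozen cost is at most $K$. It has $\|y^{(n)}\|\le K$, so $\mathbf y$ varies by at most $K\sqrt\tau$ within a step. Its true and frozen costs thus differ by at most $K\sqrt\tau$, with $K$ independent of $\tau$.

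The least frozen cost of one step between prescribed endpoints is an explicit quadratic expression in those endpoints and $F$. Its coefficients, given by the Gramian of a chain of integrators, are at most $K\tau^{-2n}$. Choose $\tau$ exponentially small, and round the mesh values and $F$ to polynomially many digits.

Up to the required error, $J^*$ is now the length of a shortest path in a layered graph. The vertices have polynomial length and the weights are computable in polynomial time. Recursion on the middle vertex [19] computes this length in polynomial space. ∎

**Corollary 1.** Under Assumption 1 with $d=0$, approximating $J^*$ within a factor of two takes polynomial time if $\varphi$ is linear. For every other $\varphi$, it is PSPACE-hard and solvable in polynomial space.

*Remark 3.* If $|d|L\le1/2$, Theorem 1 also holds for the discounted cost $\int_0^\infty e^{-t/T'}(y^2+u^2)\,dt$, with $T'$ in binary. Take $T'=\lceil2^q/n^{c_1}\rceil$ with $c_1$ large. The inputs of Lemma 5(i) and (ii) give $|x(T)|\le2^{O(n)}$. By (22), the state can then be brought to rest at negligible discounted cost. The proof of Lemma 5(iii) applies with $T_1\in[T'/2,T']$, where the discount factor is at least $e^{-2}$.

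## 4 Example

The fault simulated in [1] contains the term $4\sin u$. Allowing its phase to depend linearly on the state, and adding a linear term, gives

$$\lambda(x,u)=b^Tx+4\sin(u+c^Tx).$$

Theorem 1 applies with $\varphi=4\sin$ and $d=1$. Both ingredients of Section 2.2 can be seen directly here.

First, $\bar\varphi(z)=(8/h)\sin(h/2)\sin(z+h/2)$ is again a sinusoid. An exact gate, before rational rounding, is the trigonometric polynomial

$$\Gamma(p)=1-\frac19\Big(1+2\cos\frac{2\pi(p-2)}3\Big)^2.$$

It has values $1,1,0$ and zero derivative at $p=0,1,2$. The equalities in (3) can be met by adding pairs of terms that cancel, since $\bar\varphi(z)+\bar\varphi(z+\pi)=0$.

Second, a sweep of width $2\pi$ averages the sine to zero for every offset. This is why dither silences the idle cells.

## 5 Conclusion

For the plants (1) and the cost (2), the strict-feedback structure does not make optimal control tractable. Any nonlinearity satisfying Assumption 1 makes the factor $2^{n/5}$ PSPACE-hard, and rules it out for digital controllers of polynomial size unless PSPACE $\subseteq$ P/poly. When $|d|L\le1/2$, plain cancellation already achieves $n^{O(n)}$. A better worst-case guarantee for optimized backstepping must therefore rest on further assumptions.

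These results are asymptotic. The hard plants have high order, and their horizon, initial state and fault rate are exponentially large, although the decisive control action falls within polynomial time. Short horizons, plants of fixed order, full-state costs and the undiscounted infinite horizon are not covered.
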